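\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}\newcommand{\bK}{\mathbf{K}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}\newcommand{\bS}{\mathbf{S}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bb}{\mathbf{b}}\newcommand{\be}{\mathbf{e}}\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}
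\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\bTheta}{\mathbf{\Theta}}\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\bGamma}{\mathbf{\Gamma}}\newcommand{\bLambda}{\mathbf{\Lambda}}
\newcommand{\bSigma}{\mathbf{\Sigma}}\newcommand{\bXi}{\mathbf{\Xi}}
\newcommand{\HH}{\mathrm{H}}\newcommand{\TT}{\mathrm{T}}
\newcommand{\eps}{\varepsilon}\newcommand{\cD}{\mathcal{D}}\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}\newcommand{\re}{\operatorname{Re}}
\newcommand{\deferred}{\begin{proof}Deferred to the Appendix.\end{proof}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{lemmaA}{Lemma A}

\begin{document}

\title{Structure-preserving model reduction from a random sketch:\\
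embeddings with exact identities and optimal recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random sketching builds a reduced order model from a few random projections of the basis vectors and of their images under the operator. It destroys symmetry and positivity. As a result the sketch must grow with the condition number, and conservative systems can become unstable for every sketch size. We show that this loss can be avoided. Any family of linear identities satisfied by the inner products of $d$ vectors can be imposed exactly on a sketch with $\mathcal{O}(d/\eps^2)$ rows by an explicit linear correction, and the distortion remains at most $\eps$. The corrected Galerkin model is exactly symmetric, dissipative or energy conserving for all parameter values. It differs from the classical Galerkin model by at most $\eps/(1-\eps)$ times the classical residual error bound, whatever the condition number or the time horizon. For linear systems, evolution equations and matrix functions, its worst-case error is within a factor $2+\mathcal{O}(\eps)$ of the best that any method can guarantee from the unsketched vectors, and the constant $2$ is sharp. For a Hermitian operator the correction is computed with $\mathcal{O}(d^3)$ operations up to logarithmic factors.

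\medskip\noindent
\textit{Keywords---} model reduction, random sketching, subspace embedding, structure preservation, optimal recovery
\end{abstract}

\section{Introduction}

Galerkin projection is the basic tool of projection-based model order reduction (MOR) \cite{BGW}. It owes much of its reliability to what it inherits from the full problem. A symmetric operator gives a symmetric reduced matrix, a coercive problem remains coercive, and an energy balance remains valid.

Balabanov and Nouy \cite{BN1} replaced the high-dimensional inner products in this projection by inner products of short random sketches. Each snapshot can then be processed once, on its own machine, and only its sketch is kept or transmitted. However, an operator that is symmetric for the original inner product is not symmetric for the sketched one. The guarantee in \cite[Proposition 4.2]{BN1} accordingly requires $\eps a_r<1$, where $\eps$ is the distortion of the sketch and $a_r$ is a constant that can be large for ill-conditioned operators. The same defect appears in sketched Rayleigh--Ritz and Krylov methods \cite{NT,GS}. A Hermitian matrix can produce complex Ritz values, and a stable matrix can produce an unstable projection \cite{GS,GKSS}.

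Several remedies are known. Minimal residual projection \cite{BN2} removes the condition $\eps a_r<1$ for stationary equations, but it does not provide a reduced operator with the structure of the original one. Grigori, Kressner, Shao and Simunec \cite{GKSS} recover the classical projection on a Krylov space by solving a further least-squares problem with the full basis. This uses the rank-one form of the Krylov residual and requires the high-dimensional vectors. The closest work is that of Herkert, Haasdonk and Fehr \cite{HHF}, who obtain Hamiltonian reduced models by symmetrizing a sketched reduced matrix in an exactly orthonormal basis. Their trajectory bound assumes $\eps<\alpha/(\alpha+C_R)$, where $\alpha$ is a coercivity constant and $C_R$ an operator residual constant, so the sketch size again depends on the operator.

Here we show that exact structure and Galerkin accuracy can be obtained together, for an arbitrary reduced space, from a sketch alone, and with a sketch size that does not depend on the conditioning of the operator. The idea is to correct the sketched \emph{inner product}. The reduced model then becomes the exact Galerkin model of another problem of the same class.

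Section \ref{contrib} summarizes the results. Section \ref{mor} describes the problems considered and shows how the uncorrected sketch fails. Section \ref{rs} introduces the correction, Section \ref{app} applies it to MOR, and Section \ref{fast} gives a fast algorithm. Section \ref{concl} lists what remains open. All proofs are gathered in the Appendix.

\subsection{Main contributions}\label{contrib}

\subsubsection*{Embeddings with exact identities}
Symmetry, skew-symmetry and factored positivity are linear identities between inner products. Theorem \ref{thm:embed} imposes any such identities on a sketch of $d$ vectors with $\mathcal{O}(\eps^{-2}(d+\log(1/\delta)))$ rows, where $\delta$ is the probability of failure. This is the order needed for an ordinary Gaussian embedding, although the number of identities may be of order $d^2$.

\subsubsection*{Unconditional stability and accuracy}
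The corrected model is well posed for every coercive problem in the class considered and satisfies C\'ea's lemma with the classical constant up to a factor $1+\mathcal{O}(\eps)$. It has an exact energy balance and real Ritz values, and its distance to the classical model is $\mathcal{O}(\eps)$ times the residual bound (Theorem \ref{thm:galerkin}). Quadratic nonlinearities of Navier--Stokes type are also covered (Proposition \ref{prop:quad}). Without the correction, stability can require a sketch size proportional to the condition number, or fail for every size (Proposition \ref{prop:fail}).

\subsubsection*{Optimality}
Any error bound that any method can guarantee from the full basis vectors and their images holds for the corrected model, up to a factor $2+\mathcal{O}(\eps)$ (Theorem \ref{thm:opt}). One sketch serves all parameters, final times and matrix functions. Even the classical Galerkin projection cannot achieve a factor below $2$.

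\subsubsection*{Complexity}
The correction uses only the sketch, so it needs no further pass over the data and its cost is independent of the full dimension. For one Hermitian operator it takes nearly cubic time in the reduced dimension (Theorem \ref{thm:fast}).

\section{Projection-based model order reduction}\label{mor}

Let $\langle\bx,\by\rangle=\by^\HH\bx$. Let $U=\mathbb{C}^n$ carry the inner product $\langle\bx,\by\rangle_U=\langle\bQ\bx,\bQ\by\rangle$, where $\bR_U=\bQ^\HH\bQ$ is positive definite. We absorb $\bR_U^{-1}$ into operators and right-hand sides. Operators thus map $U$ to $U$, and the $U$-norm of a residual is its usual dual norm. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the spectral and Frobenius norms of a matrix. For Hermitian matrices, $\bM\approx_\eps\bG$ means $(1-\eps)\bG\preceq\bM\preceq(1+\eps)\bG$.

\subsection{Dissipative and conservative problems}

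Consider the affine family
\[
\bA(\mu)=\sum_{q=0}^{m_A}\theta_q(\mu)\bA_q,\qquad \bA_0=\bI,\qquad \bb(\mu)\in\mathrm{span}\{\bb_1,\dots,\bb_{m_b}\},
\]
where every $\bA_q$ is self-adjoint on $U$. For $q$ in a set $\cD\subseteq\{1,\dots,m_A\}$ of \emph{dissipative} indices we know a factor $\bB_q$, possibly rectangular, with $\langle\bA_q\bx,\by\rangle_U=\langle\bB_q\bx,\bB_q\by\rangle$. We assume that
\begin{equation}\label{eq:sign}
\re\theta_q\ge0\ \text{ for } q\in\cD\cup\{0\},\qquad \re\theta_q=0\ \text{ otherwise.}
\end{equation}
For finite element matrices such factors are assembled element by element \cite[Remark 2.7]{BN1}. A skew-adjoint term $\bJ$ is written as $i(-i\bJ)$. The class includes diffusion, elasticity, skew-symmetric advection, and Schr\"odinger and Maxwell systems.

Fix an $r$-dimensional subspace $U_r$ with a basis matrix $\bU_r$, which need not be orthonormal, and let $\bu^0\in U_r$. We consider three problems.
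\begin{enumerate}
\item[(P1)] $\bA(\mu)\bu=\bb(\mu)$, where $\alpha:=\min_{\|\bx\|_U=1}\re\langle\bA(\mu)\bx,\bx\rangle_U>0$. We write $\beta$ for the operator norm of $\bA(\mu)$ on $U$.
\item[(P2)] $\dot\bu+\bA(\mu(t))\bu=\bb(\mu(t))$ and $\bu(0)=\bu^0$, with coefficients and right-hand side continuous in $t$.
\item[(P3)] $\bu=f(\bH)\bu^0$, where $\bH=\sum_q h_q\bA_q$ with arbitrary real $h_q$, and $f$ is bounded and continuous on $\mathbb{R}$.
\end{enumerate}
From now on we usually omit $\mu$.

\subsection{Galerkin projection}

All residuals of elements of $U_r$ lie in
\[
Y:=U_r+\bA_1U_r+\dots+\bA_{m_A}U_r+\mathrm{span}\{\bb_1,\dots,\bb_{m_b}\}.
\]
For an inner product $g$ on $Y$, with norm $\|\cdot\|_g$, let $\bP_g:Y\to U_r$ be the $g$-orthogonal projection. The Galerkin approximations $\bu_g\in U_r$ of the three problems are defined by
\begin{equation}\label{eq:gal}
\bP_g\bA\bu_g=\bP_g\bb;\qquad
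\dot\bu_g+\bP_g\bA\bu_g=\bP_g\bb,\ \ \bu_g(0)=\bu^0;\qquad
\bu_g=f(\bH_g)\bu^0,
\end{equation}
where $\bH_g=\bP_g\bH|_{U_r}$. For $g=\langle\cdot,\cdot\rangle_U$ we obtain the classical objects, denoted by $\bP_r$, $\bu_r$ and $\bH_r$. The classical error certificate is $\|\bu-\bu_r\|_U\le\Delta$, where
\begin{equation}\label{eq:cert}
\begin{aligned}
\Delta&=\|\br\|_U/\alpha,&\br&=\bb-\bA\bu_r&&\text{for (P1)},\\
\Delta&=\textstyle\int_0^t\|\br(s)\|_U\,ds,&\br&=\bb-\dot\bu_r-\bA\bu_r&&\text{for (P2)}.
\end{aligned}
\end{equation}

\subsection{Loss of stability under sketching}

The sketched Galerkin projection of \cite{BN1} takes $g=\langle\bTheta\cdot,\bTheta\cdot\rangle$ for a random matrix $\bTheta$ with $k$ rows. Its analysis involves $a_r=\max_{\bv\in U_r\setminus\{0\}}\|\bA\bv\|_U/\|\bP_r\bA\bv\|_U$ and leads to $k$ of order $a_r^2r$. The next result shows that stability can indeed require this size.

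\begin{proposition}\label{prop:fail}
Let $\bR_U=\bI$, $n\ge2r$ and $\tau>0$, and let $U_r$ be spanned by the first $r$ coordinate vectors. With blocks of order $r$, put
\[
\bA_{\rm d}=\begin{pmatrix}\bI&\tau\bI\\ \tau\bI&(1+2\tau^2)\bI\end{pmatrix}\oplus\bI_{n-2r},\qquad
\bA_{\rm c}=\begin{pmatrix}0&-\tau\bI\\ \tau\bI&0\end{pmatrix}\oplus 0_{n-2r}.
\]
Let $\bTheta$ be real Gaussian with $k\ge4r$ rows. With probability at least $1/2-o(1)$ as $r\to\infty$, uniformly in $k$, $n$ and $\tau$, the sketched operators $\bP_g\bA_{\rm d}|_{U_r}$ and $\bP_g\bA_{\rm c}|_{U_r}$ have eigenvalues with real parts at most $1-\frac\tau7\sqrt{r/k}$ and $-\frac\tau7\sqrt{r/k}$, respectively.
\end{proposition}
\deferred

The matrix $\bA_{\rm d}$ is positive definite, with $a_r^2=1+\tau^2$ and condition number at most $4a_r^2$. On the above event its sketched model for (P2) has exponentially growing solutions whenever $k<(a_r^2-1)r/49$. For the conservative matrix $\bA_{\rm c}$ this happens for every $k\geq 4r$.

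Symmetrizing the reduced matrix causes a different problem. In an orthonormal basis the sketched matrix has the form $\bH_r+\bX\bE$, where $\bE=(\bI-\bP_r)\bH\bU_r$ and $\bX$ is random. Its Hermitian part contains $\frac12\bE^\HH\bX^\HH$, which in general does not vanish on the kernel of $\bE$. An exact eigenvector of $\bH$ lying in $U_r$ is then no longer reproduced.

\section{Random sketching with exact identities}\label{rs}

Let $\mathbb{K}=\mathbb{R}$ or $\mathbb{C}$, let $\bZ\in\mathbb{K}^{s\times d}$ have any rank, and let $\bG=\bZ^\HH\bZ$. Suppose we know that
\begin{equation}\label{eq:id}
\tr(\bC_j\bG)=c_j,\qquad j=1,\dots,\ell,
\end{equation}
for given Hermitian $\bC_j\in\mathbb{K}^{d\times d}$ and real $c_j$.

Let $0<\eps\le1/2$. To allow fast products, we first apply a matrix $\bPhi\in\mathbb{R}^{k_0\times s}$ such that
\begin{equation}\label{eq:phi}
(\bPhi\bZ)^\HH(\bPhi\bZ)\approx_{\eps/(10\sqrt d)}\bG.
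\end{equation}
The choice $\bPhi=\bI$ is allowed. Let $\bGamma_1,\bGamma_2\in\mathbb{R}^{k\times k_0}$ have independent $\mathcal{N}(0,1/k)$ entries. The sketch consists of $\bGamma_1\bPhi\bZ$ and $\bGamma_2\bPhi\bZ$, so it has $2k$ rows. Its two halves give
\[
\bW=(\bGamma_1\bPhi\bZ)^\HH(\bGamma_1\bPhi\bZ),\qquad \bS=(\bGamma_2\bPhi\bZ)^\HH(\bGamma_2\bPhi\bZ).
\]
We project $\bS$ onto the identities in the metric supplied by $\bW$:
\begin{equation}\label{eq:corr}
\widetilde\bG:=\bS-\sum_{j=1}^{\ell}\lambda_j\bW\bC_j\bW,\qquad
\sum_{j=1}^{\ell}\tr(\bC_i\bW\bC_j\bW)\lambda_j=\tr(\bC_i\bS)-c_i\quad(1\le i\le\ell).
\end{equation}

\begin{theorem}\label{thm:embed}
Let $0<\delta<1$ and $k\ge100\,\eps^{-2}(4.4\,d+\log(4/\delta))$. With probability at least $1-\delta$, the linear system in \eqref{eq:corr} has a real solution, $\widetilde\bG$ does not depend on the solution chosen, and
\[
\tr(\bC_j\widetilde\bG)=c_j\quad(1\le j\le\ell),\qquad \widetilde\bG\approx_\eps\bG .
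\]
\end{theorem}
\deferred

Formula \eqref{eq:corr} is a sample-split form of the generalized least-squares estimator of a linearly structured covariance matrix, studied asymptotically by Anderson \cite{And} and Browne \cite{Bro}. Known norms were used to improve random projections in \cite{LHC}. What we need, and what Theorem \ref{thm:embed} supplies, is a relative spectral bound for $k$ proportional to $d$ that holds for every choice of identities.

\begin{remark}\label{rem:phi}
By \cite[Proposition 3.9]{BN1}, a subsampled randomized Hadamard transform with $k_0=\mathcal{O}(\eps^{-2}d\,(d+\log(s/\delta))\log(3d/\delta))$ rows satisfies \eqref{eq:phi} with probability at least $1-\delta$. One column is then sketched with $\mathcal{O}(s\log k_0+kk_0)$ operations. For a block diagonal $\bZ$ one transform is used per block.
\end{remark}

\begin{remark}
Given any sketched Gram matrix $\bS\approx_\eps\bG$, one may instead look for $\widetilde\bG$ that satisfies the identities and $\bS\approx_\eps\widetilde\bG$. This semidefinite program is feasible because $\bG$ solves it, and every solution satisfies $\widetilde\bG\approx_{2\eps/(1-\eps)}\bG$. Theorem \ref{thm:embed} shows that one linear system suffices.
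\end{remark}

\section{Corrected embeddings for projection-based MOR}\label{app}

\subsection{Faithful inner products}

\begin{definition}\label{def:faith}
An inner product $g$ on $Y$ is \emph{$\eps$-faithful} if
\begin{enumerate}
\item[(i)] $|g(\by,\by)-\|\by\|_U^2|\le\eps\|\by\|_U^2$ for all $\by\in Y$;
\item[(ii)] $g(\bA_q\bv,\bw)=g(\bv,\bA_q\bw)$ for all $\bv,\bw\in U_r$ and all $q$;
\item[(iii)] $|g(\bA_q\bv,\bv)-\langle\bA_q\bv,\bv\rangle_U|\le\eps\langle\bA_q\bv,\bv\rangle_U$ for all $\bv\in U_r$ and $q\in\cD$.
\end{enumerate}
\end{definition}

An ordinary subspace embedding gives only (i). To obtain (ii) and (iii), set
\[
\bZ_0=[\bU_r,\bA_1\bU_r,\dots,\bA_{m_A}\bU_r,\bb_1,\dots,\bb_{m_b}],\qquad
\bZ=\bQ\bZ_0\oplus\bigoplus_{q\in\cD}\bB_q\bU_r,
\]
where $\oplus$ forms a block diagonal matrix. Thus $d\le r(2m_A+1)+m_b$. Each column depends on a single basis vector or right-hand side, so the sketch can be computed in the streaming and distributed settings of \cite{BN1}.

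The Gram matrix of $\bZ$ satisfies two kinds of identities. For every $q$, the block $(\bQ\bU_r)^\HH(\bQ\bA_q\bU_r)$ is Hermitian. For $q\in\cD$, this block equals the diagonal block $(\bB_q\bU_r)^\HH(\bB_q\bU_r)$. Impose these identities by \eqref{eq:corr}, let $\widetilde\bG_0$ be the principal block of $\widetilde\bG$ belonging to $\bZ_0$, and define
\begin{equation}\label{eq:g}
g(\bZ_0\bx,\bZ_0\by):=\by^\HH\widetilde\bG_0\bx .
\end{equation}

\begin{corollary}\label{cor:faith}
For $k$ as in Theorem \ref{thm:embed}, formula \eqref{eq:g} defines an $\eps$-faithful inner product with probability at least $1-\delta$.
\end{corollary}
\deferred

The reduced mass matrix and the affine factors of the reduced operator and right-hand side are blocks of $\widetilde\bG_0$. The online stage is therefore the same as in the classical method. For a real problem one lists $\bJ\bU_r$ in place of $-i\bJ\bU_r$ for each skew term and imposes skew-symmetry of the corresponding block. Then $\widetilde\bG$ and the reduced model are real.

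The remaining results of this section are deterministic. On the event of Corollary \ref{cor:faith} they hold simultaneously for all parameters, initial values, times and functions $f$. We write
\[
\eps'=\frac{\eps}{1-\eps},\qquad \gamma=\sqrt{\frac{1+\eps}{1-\eps}} .
\]

\subsection{Stability and accuracy}

\begin{theorem}\label{thm:galerkin}
Let $g$ be $\eps$-faithful, and let $\Delta$ be the classical certificate \eqref{eq:cert}.
\begin{enumerate}
\item[(a)] For (P1), $\bu_g$ exists and is unique, and
\[
\|\bu_g-\bu_r\|_U\le\eps'\Delta,\qquad
\|\bu-\bu_g\|_U\le\Big(1+\gamma^2\frac{\beta}{\alpha}\Big)\min_{\bv\in U_r}\|\bu-\bv\|_U .
\]
\item[(b)] For (P2), $\|\bu_g(t)-\bu_r(t)\|_U\le\eps'\Delta$ for all $t\ge0$, and
\[
\frac12\frac{d}{dt}\|\bu_g\|_g^2+\sum_{q\in\cD\cup\{0\}}(\re\theta_q)\,g(\bA_q\bu_g,\bu_g)=\re g(\bb,\bu_g),
\]
where every term of the sum is nonnegative.
\item[(c)] The operator $\bH_g$ is self-adjoint for $g$. The increasingly ordered eigenvalues satisfy
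\[
|\lambda_j(\bH_g)-\lambda_j(\bH_r)|\le\eps'\rho\quad(1\le j\le r),\qquad
\rho:=\max_{\bv\in U_r,\ \|\bv\|_U=1}\|(\bI-\bP_r)\bH\bv\|_U .
\]
If $\bH_r\bv=\lambda\bv$ and $\|\bv\|_U=1$, then $\bH_g$ has an eigenvalue within $\eps'\|\bH\bv-\lambda\bv\|_U$ of $\lambda$.
\end{enumerate}
\end{theorem}
\deferred

No relation between $\eps$ and the operator is assumed, so a fixed value such as $\eps=1/2$ is always admissible. By (i), the residual norms of $\bu_g$ can also be evaluated from $\widetilde\bG_0$, up to factors $\sqrt{1\pm\eps}$.

Now let the data be real, and add to the left-hand side of (P2) a term $\mathcal{N}(\bu,\bu)$, where $\mathcal{N}$ is bilinear and $\langle\mathcal{N}(\bx,\by),\by\rangle_U=0$. Energy-conserving discretizations of the incompressible Euler and Navier--Stokes equations have this form. We include the $r$ skew operators $\mathcal{N}(\bv,\cdot)$, with $\bv$ a column of $\bU_r$, among the affine terms used to define $Y$ and $g$. The Galerkin equation and the residual $\br$ are modified accordingly.

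\begin{proposition}\label{prop:quad}
Let $g$ be real and $\eps$-faithful. The nonlinear reduced solution exists for all $t\ge0$ and satisfies the energy balance of Theorem \ref{thm:galerkin}(b). With $L(t)=\max_{\bv\in U_r,\,\|\bv\|_U=1}\|\mathcal{N}(\bv,\bu_r(t))\|_U$,
\[
\|\bu_g(t)-\bu_r(t)\|_U\le\eps'\int_0^t\exp\Big(\gamma\int_s^tL\Big)\|\br(s)\|_U\,ds .
\]
\end{proposition}
\deferred

\subsection{Optimality}

Many error bounds, for instance those for matrix functions, are not residual bounds. We now compare the corrected model with every method that knows the full vectors $\bU_r$, $\bA_q\bU_r$ and $\bb_j$, together with the signs and symmetries of the problem.

\begin{definition}
A \emph{completion} of an inner product $g$ on $Y$ is a finite-dimensional Hilbert space $\widehat U$ containing $(Y,g)$ isometrically, with self-adjoint operators $\widehat\bA_1,\dots,\widehat\bA_{m_A}$ on $\widehat U$ that agree with $\bA_1,\dots,\bA_{m_A}$ on $U_r$ and are positive semi-definite for $q\in\cD$.
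\end{definition}

Fix one of the problems (P1)--(P3), and a final time in the case of (P2). Let $\widehat\bu$ be the solution obtained when each $\bA_q$ is replaced by $\widehat\bA_q$, with $\widehat\bA_0=\bI$. For $\bz\in Y$ put
\[
\cE_g(\bz):=\sup_{\text{completions of }g}\|\widehat\bu-\bz\|_{\widehat U},
\]
and write $\cE$ when $g=\langle\cdot,\cdot\rangle_U$. The true problem is one completion of $\langle\cdot,\cdot\rangle_U$, and the full vectors do not distinguish it from the others. Hence $\inf_{\bz\in Y}\cE(\bz)$ is the smallest error that can be guaranteed from these vectors independently of the dimension. It is the radius of information in the sense of \cite{TWW}. Outputs outside $Y$ do not help, because reflection across $Y$ maps completions to completions.

\begin{theorem}\label{thm:opt}
Let $g$ be $\eps$-faithful. Assume that the coefficient of $\bA_1$ is nonzero and independent of time. For (P1), assume also that $\re\theta_0>0$. Then
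\[
\|\bu-\bu_g\|_U\le\cE(\bu_g)\le2\sqrt{\frac{1+\eps}{1-\eps}}\ \inf_{\bz\in Y}\cE(\bz).
\]
There is an instance of (P1) in which $\|\bu-\bv\|_U\ge2\inf_{\bz\in Y}\cE(\bz)$ for every $\bv\in U_r$, and $\bu\notin U_r$.
\end{theorem}
\deferred

The proof uses the classical fact that an approximation consistent with the data is optimal up to a factor $2$ \cite{TWW}, and a strong-coupling limit familiar from the quantum Zeno effect \cite{FP}. The step that connects them with sketching is that, after rescaling, the exact problem is a direct summand of a completion of $g$. This requires (ii) to hold exactly.

\begin{remark}
As an illustration, let $\pi$ be a polynomial of degree less than $r$ with no real zeros, and let $U_r=\{p(\bH)\pi(\bH)^{-1}\bu^0:\deg p<r\}$. In every completion the corresponding operator $\widehat\bH$ agrees with $\bH$ on $U_r$, so $(p/\pi)(\widehat\bH)\bu^0=(p/\pi)(\bH)\bu^0$. Theorem \ref{thm:opt} then gives the familiar rational Krylov bound for the sketched model:
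\[
\|\bu-\bu_g\|_U\le2\gamma\,\|\bu^0\|_U\inf_{\deg p<r}\ \sup_{\mathbb{R}}|f-p/\pi| .
\]
\end{remark}

\section{Efficient computation of the correction}\label{fast}

In Section \ref{app} there are $\ell\le2r^2m_A$ identities, each involving a bounded number of entries. A direct solution of \eqref{eq:corr} costs $\mathcal{O}(r^6m_A^3)$ operations. This is paid once and does not depend on $n$, but it is large.

For a single Hermitian operator one can do much better. Let $\bZ=[\bX_1,\bX_2,\bX_3]$, where $\bX_1$ and $\bX_2$ have $r$ columns, and let the only identity be
\[
\bX_1^\HH\bX_2=\bX_2^\HH\bX_1 .
\]
The main example is $\bZ=\bQ[\bU_r,\bH(\mu)\bU_r,\bb(\mu)]$ for fixed $\mu$, with $d=2r+1$. Its sketch is a linear combination of stored sketches, so the correction can be performed online. By a union bound, a finite parameter set $\mathcal{P}$ is covered by replacing $\delta$ with $\delta/\#\mathcal{P}$, and $k$ is then independent of $m_A$.

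Let $\mathcal{L}$ be the space of Hermitian $d\times d$ matrices $\bM$ whose blocks satisfy $\bM_{12}=\bM_{21}$. For Hermitian $\bLambda\in\mathbb{C}^{r\times r}$, let $\bC(\bLambda)$ have $(1,2)$ block $-i\bLambda$, $(2,1)$ block $i\bLambda$, and zeros elsewhere. Its adjoint is $\bC^*(\bM)=i(\bM_{12}-\bM_{21})$. The correction \eqref{eq:corr} reads
\begin{equation}\label{eq:normal}
\widetilde\bG=\bS-\bW\bC(\bLambda)\bW,\qquad \bC^*(\bW\bC(\bLambda)\bW)=\bC^*(\bS).
\end{equation}
The quadratic form of this system is $\phi_\bW(\bLambda)=\|\bW^{1/2}\bC(\bLambda)\bW^{1/2}\|_F^2$. It may be arbitrarily ill-conditioned. When the weight belongs to $\mathcal{L}$, however, the form is equivalent to one that is cheap to invert.

Let $\bM\in\mathcal{L}$ be positive definite, and put
\[
\bF=\bM_{11}^{-1/2}\bM_{12}\bM_{11}^{-1/2},\qquad \bN=\bM_{11}^{-1/2}\bM_{22}\bM_{11}^{-1/2}-\bF^2\succ0 .
\]
The equation
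\begin{equation}\label{eq:ric}
\bK^2+i(\bF\bK-\bK\bF)=\bN
\end{equation}
is the algebraic Riccati equation of the controllable pair $(i\bF,\bI)$ with positive definite weight $\bN$. It therefore has a positive definite solution $\bK$ \cite{LR}, which is obtained from a Schur decomposition of order $2r$ \cite{Laub}. Define the Lyapunov operator
\[
\mathcal{S}_\bM(\bLambda)=(\bK-i\bF)\bLambda'+\bLambda'(\bK+i\bF),\qquad \bLambda'=\bM_{11}^{1/2}\bLambda\bM_{11}^{1/2}.
\]

\begin{proposition}\label{prop:hardy}
For every Hermitian $\bLambda$,
$\ \phi_\bM(\bLambda)\le\|\mathcal{S}_\bM(\bLambda)\|_F^2\le9\,\phi_\bM(\bLambda)$.
\end{proposition}
\deferred

We work in exact arithmetic and, as usual, count a Schur decomposition as a cubic number of operations. Then $\mathcal{S}_\bM$ and its adjoint are inverted with $\mathcal{O}(r^3)$ operations \cite{BS}.

This preconditioner needs a matrix of $\mathcal{L}$ comparable to $\bW$, which is what we are trying to compute. We obtain one by adding a large multiple of the identity and halving it repeatedly, a device used for row sampling in \cite{LMP}. To cover singular Gram matrices, fix $\eta\ge0$ such that $\bG+\eta\bI$ is positive definite, and let $\chi$ be an upper bound on its condition number.

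\begin{algorithm}[H]
\caption{Fast Hermitian correction}\label{alg}
\textbf{Given:} $\bW$, $\bS$, $\eps$, $\eta$, $\chi$.\qquad \textbf{Output:} $\bM_p$.

Set $p=\lceil\log_2\chi\rceil+2$, $\nu=\lceil18\log(52\chi\sqrt d/\eps)\rceil$, $\sigma=\|\bW+\eta\bI\|$ and $\bM_0=\sigma\bI$.

\textbf{For} $j=1,\dots,p$:
\begin{enumerate}
\item Set $\sigma_j=\eta+2^{-j}\sigma$ if $j<p$, and $\sigma_p=\eta$. Set $\bW_j=\bW+\sigma_j\bI$ and $\bS_j=\bS+\sigma_j\bI$.
\item Starting from $\bLambda=0$, apply $\nu$ conjugate gradient steps to $\bC^*(\bW_j\bC(\bLambda)\bW_j)=\bC^*(\bS_j)$, with preconditioner $\mathcal{S}_{\bM_{j-1}}^*\mathcal{S}_{\bM_{j-1}}$.
\item Form $\bS_j-\bW_j\bC(\bLambda)\bW_j$ and replace its $(1,2)$ and $(2,1)$ blocks by their mean. Call the result $\bM_j$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:fast}
Let $k\ge100\,\eps^{-2}(4.4\,d+\log(4p/\delta))$. With probability at least $1-\delta$, Algorithm \ref{alg} returns $\bM_p\in\mathcal{L}$ with $\bM_p\approx_\eps\bG+\eta\bI$. It uses $\mathcal{O}(d^3\log(2\chi)\log(d\chi/\eps))$ operations.
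\end{theorem}
\deferred

If $\bG$ is nonsingular, take $\eta=0$. In the main example the output then defines an $\eps$-faithful inner product for the single operator $\bH(\mu)$, with $\cD=\emptyset$. In general, $\bG+\eta\bI$ is the Gram matrix obtained by appending the rows $\sqrt\eta\,\bI$ to $\bZ$. These vectors satisfy the same identity and differ from the original ones by $\sqrt\eta$, and the cost is polylogarithmic in $1/\eta$. For real data one takes the real part of $\bM_p$.

\section{Conclusions and future work}\label{concl}

The loss of symmetry and stability in sketched Galerkin methods can be repaired from the sketch itself, with no increase in the order of its size. For dissipative and conservative problems, the corrected model has the structure of the classical Galerkin model. Up to a factor $1+\mathcal{O}(\eps)$, it also has the same residual bound and the same worst-case optimality constant.

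Some questions are not settled here. The nearly cubic algorithm treats one Hermitian identity, while for a whole affine family, or with dissipative identities, we have only given the direct solver. Stationary indefinite problems such as the Helmholtz equation lie outside (P1). We do not claim the quadratic accuracy of classical eigenvalue and output estimates. Finally, the constants have not been optimized, and neither a rounding error analysis nor numerical experiments have been carried out.

\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{prop:fail}]
The scaling of $\bTheta$ is irrelevant, so let its entries be standard normal. Let $\bX_1,\bX_2$ be its first two blocks of $r$ columns. The two reduced matrices are $\bI+\tau\bZ$ and $\tau\bZ$, where
\[
\bZ=\bX_1^\dagger\bX_2=\bSigma\bXi,\qquad \bSigma=(\bX_1^\TT\bX_1)^{-1/2},\qquad \bXi=\bSigma\bX_1^\TT\bX_2 .
\]
The matrix $\bXi$ is an $r\times r$ standard Gaussian matrix independent of $\bX_1$.

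With probability at least $1-2e^{-r/8}$, the singular values of $\bX_1$ are within $\frac32\sqrt r$ of $\sqrt k$ \cite[Theorem II.13]{DS}. The eigenvalues of $\bSigma$ then lie in $[\frac1{2\sqrt k},\frac4{\sqrt k}]$. Next, $(\det\bXi)^2$ is distributed as a product of independent variables $\chi^2_1,\dots,\chi^2_r$. Its logarithm has mean $r\log r-r+\mathcal{O}(\log r)$ and variance $\mathcal{O}(\log r)$. Thus $|\det\bXi|^{2/r}\ge r/3$ with probability $1-o(1)$. On these events the eigenvalues $z_j$ of $\bZ$ satisfy
\[
\sum_j|z_j|^2\ge r|\det\bZ|^{2/r}\ge\frac{r^2}{12k}.
\]

Condition on $\bX_1$. By rotation invariance we may take $\bSigma=\mathrm{diag}(\sigma_i)$, so that $\tr\bZ^2=\sum_{i,j}\sigma_i\sigma_j\Xi_{ij}\Xi_{ji}$. All terms in the expansion of its square have nonnegative expectation. Therefore
\[
\mathbb{E}(\tr\bZ^2)^2\le\|\bSigma\|^4\,\mathbb{E}(\tr\bXi^2)^2=3r^2\|\bSigma\|^4,
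\]
and $|\tr\bZ^2|\le r^2/(24k)$ with probability $1-o(1)$. It follows that
\[
2\sum_j(\re z_j)^2=\sum_j|z_j|^2+\tr\bZ^2\ge\frac{r^2}{24k},
\]
so some $|\re z_j|$ is at least $\frac17\sqrt{r/k}$. Since $\bZ$ and $-\bZ$ have the same law, the negative sign occurs with probability at least $1/2-o(1)$.
\end{proof}

We regard the Hermitian matrices in $\mathbb{K}^{d\times d}$ as a real Hilbert space with inner product $\tr(\bM\bM')$. An orthogonal projector on this space can increase the spectral norm of a matrix considerably. The next lemma shows that the usual bound for the error of a Gaussian sketch nevertheless survives any fixed projector.

\begin{lemmaA}
Let $\Pi$ be a fixed orthogonal projector on the Hermitian matrices, and let $\bV\in\mathbb{K}^{k_0\times d}$. Let $\bGamma\in\mathbb{R}^{k\times k_0}$ have independent $\mathcal{N}(0,1/k)$ entries, with $k\ge100\eps^{-2}(4.4d+t_0)$, $t_0>0$ and $\eps\le1/2$. Then, with probability at least $1-2e^{-t_0}$,
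\[
\big\|\Pi\big(\bV^\HH(\bGamma^\TT\bGamma-\bI)\bV\big)\big\|\le0.42\,\eps\|\bV\|^2 .
\]
\end{lemmaA}

\begin{proof}
Assume $\|\bV\|=1$ and put $\bE=\bV^\HH(\bGamma^\TT\bGamma-\bI)\bV$. For a unit vector $\bx$,
\[
\xi:=\bx^\HH\Pi(\bE)\bx=\tr\big(\Pi(\bx\bx^\HH)\bE\big)=\tr\big(\bB(\bGamma^\TT\bGamma-\bI)\big),
\]
where $\bB$ is the entrywise real part of $\bV\Pi(\bx\bx^\HH)\bV^\HH$. This matrix is symmetric, and $\|\bB\|_F\le\|\bx\bx^\HH\|_F=1$.

If $b_j$ are the eigenvalues of $\bB$, then $\xi$ has the law of $k^{-1}\sum_{i\le k}\sum_jb_j(g_{ij}^2-1)$ with independent standard normal $g_{ij}$. We have $\log\mathbb{E}e^{a(g_{11}^2-1)}\le a^2/(1-2|a|)$ for $|a|<1/2$. Hence
\[
\log\mathbb{E}e^{a\xi}\le\frac{a^2/k}{1-2|a|/k}\qquad(|a|<k/2).
\]
The Chernoff bound \cite[Section 2.4]{BLM} gives $\mathbb{P}(|\xi|>2\sqrt{t/k}+2t/k)\le2e^{-t}$. For $t=4.4d+t_0$ the threshold is at most $0.21\eps$.

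The unit sphere of $\mathbb{K}^d$ has a $1/4$-net with at most $9^{2d}\le e^{4.4d}$ points. The norm of a Hermitian matrix is at most twice the maximum modulus of its quadratic form on this net. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:embed}]
Put $\bG'=(\bPhi\bZ)^\HH\bPhi\bZ$ and $t_0=\log(4/\delta)$. Negative powers denote powers of the pseudo-inverse. Apply Lemma A to $\bGamma_1$, with $\Pi$ the identity and $\bV=\bPhi\bZ\,\bG'^{-1/2}$. With probability at least $1-\delta/2$ we get $\bW\approx_{0.21}\bG'$. Since $\bG'\approx_{0.05}\bG$ by \eqref{eq:phi}, this implies
\begin{equation}\label{eq:pilot}
0.79\,\bG'\preceq\bW,\qquad 0.75\,\bG\preceq\bW\preceq1.28\,\bG .
\end{equation}
Fix such a $\bGamma_1$.

The range of $\bS-\bG$ lies in the range of $\bG$, which equals that of $\bW$. Thus $\bS-\bG=\bW^{1/2}\bE\bW^{1/2}$ with $\bE=\bW^{-1/2}(\bS-\bG)\bW^{-1/2}$. Put $\bC_j'=\bW^{1/2}\bC_j\bW^{1/2}$. By \eqref{eq:id}, the system in \eqref{eq:corr} is
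\[
\sum_j\tr(\bC_i'\bC_j')\lambda_j=\tr(\bC_i'\bE).
\]
These are the normal equations for the projection of $\bE$ onto $\mathrm{span}\{\bC_j'\}$, so they have a solution. Let $\Pi$ be the projector onto the orthogonal complement of this span. For every solution,
\begin{equation}\label{eq:err}
\widetilde\bG-\bG=\bW^{1/2}\,\Pi(\bE)\,\bW^{1/2}.
\end{equation}
The identities $\tr(\bC_i\widetilde\bG)=c_i$ are a restatement of the system.

Now write
\[
\bE=\bV^\HH(\bGamma_2^\TT\bGamma_2-\bI)\bV+\bE_0,\qquad \bV=\bPhi\bZ\bW^{-1/2},\qquad \bE_0=\bW^{-1/2}(\bG'-\bG)\bW^{-1/2}.
\]
By \eqref{eq:phi} and \eqref{eq:pilot}, $\|\bV\|^2\le1/0.79$ and $\|\Pi(\bE_0)\|\le\|\bE_0\|_F\le\sqrt d\,\|\bE_0\|\le\eps/7.5$. Neither $\Pi$ nor $\bV$ depends on $\bGamma_2$. So Lemma A gives, with probability at least $1-\delta/2$,
\[
\|\Pi(\bE)\|\le\Big(\frac{0.42}{0.79}+\frac1{7.5}\Big)\eps\le0.67\,\eps .
\]
By \eqref{eq:err} and \eqref{eq:pilot}, $\pm(\widetilde\bG-\bG)\preceq0.67\eps\bW\preceq0.9\,\eps\,\bG$.
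\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:faith}]
The relation $\widetilde\bG\approx_\eps\bG$ passes to principal blocks. Hence $\widetilde\bG_0$ has the same kernel as $\bZ_0$, formula \eqref{eq:g} is well defined, and (i) holds. The form $g(\bA_q\bU_r\bx,\bU_r\by)$ is represented by the block of $\widetilde\bG_0$ that pairs $\bU_r$ with $\bA_q\bU_r$. This block is Hermitian, which is (ii). For $q\in\cD$ it equals the principal block of $\widetilde\bG$ belonging to $\bB_q\bU_r$. The latter is $\approx_\eps(\bB_q\bU_r)^\HH(\bB_q\bU_r)$, which is (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:galerkin}]
The Hermitian form $g-\langle\cdot,\cdot\rangle_U$ has norm at most $\eps$ on $Y$. In particular,
\begin{equation}\label{eq:orth}
|g(\by,\bv)|\le\eps\|\by\|_U\|\bv\|_U\qquad\text{if }\by\in Y,\ \bP_r\by=0,\ \bv\in U_r .
\end{equation}
By (ii), $g(\bA_q\bv,\bv)$ is real for $\bv\in U_r$. So \eqref{eq:sign}, (i) and (iii) give
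\begin{equation}\label{eq:coer}
\re g(\bA\bv,\bv)=\sum_{q\in\cD\cup\{0\}}(\re\theta_q)\,g(\bA_q\bv,\bv)\ge(1-\eps)\re\langle\bA\bv,\bv\rangle_U\ge0 .
\end{equation}

(a) Well-posedness follows from \eqref{eq:coer}. For $\bv\in U_r$ and $\be=\bu_g-\bv$,
\[
(1-\eps)\alpha\|\be\|_U^2\le\re g(\bA\be,\be)=\re g(\bb-\bA\bv,\be).
\]
For $\bv=\bu_r$ the right-hand side is at most $\eps\|\br\|_U\|\be\|_U$ by \eqref{eq:orth}, which proves the first bound. For general $\bv$ it is at most $(1+\eps)\beta\|\bu-\bv\|_U\|\be\|_U$. The triangle inequality then proves the second bound.

(b) The energy balance follows by testing \eqref{eq:gal} with $\bu_g$ and using \eqref{eq:coer}. The difference $\be=\bu_g-\bu_r$ satisfies $\be(0)=0$ and $g(\dot\be+\bA\be,\be)=g(\br,\be)$. By \eqref{eq:orth} and \eqref{eq:coer},
\begin{equation}\label{eq:gron}
\frac12\frac d{dt}\|\be\|_g^2\le\frac{\eps}{\sqrt{1-\eps}}\|\br\|_U\|\be\|_g .
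\end{equation}
Integrate, and use $\|\be\|_U\le\|\be\|_g/\sqrt{1-\eps}$.

(c) Self-adjointness is (ii). For $\bv\in U_r$ we have $(\bH_g-\bH_r)\bv=\bP_g\by$, where $\by=(\bI-\bP_r)\bH\bv$. Since $\|\bP_g\by\|_g^2=g(\by,\bP_g\by)$, inequality \eqref{eq:orth} gives
\begin{equation}\label{eq:ritz}
\|(\bH_g-\bH_r)\bv\|_g\le\frac{\eps}{\sqrt{1-\eps}}\|(\bI-\bP_r)\bH\bv\|_U .
\end{equation}
For a classical Ritz pair this yields $\|(\bH_g-\lambda)\bv\|_g\le\eps'\|\bH\bv-\lambda\bv\|_U\|\bv\|_g$, and the last claim follows.

For the ordered eigenvalues we use the Sylvester equation argument of \cite{DK}. Suppose that $\omega=\lambda_j(\bH_g)-\lambda_j(\bH_r)>0$. Let $V$ be spanned by the first $j$ eigenvectors of $\bH_r$, with the norm $\|\cdot\|_U$. Let $V'$ be spanned by the last $r-j+1$ eigenvectors of $\bH_g$, with the norm $\|\cdot\|_g$. Let $\bP'$ be the $g$-orthogonal projector of $U_r$ onto $V'$, and let $\bXi=\bP'|_V:V\to V'$. Since $V\cap V'\ne\{0\}$, we have $\|\bXi\|\ge\sqrt{1-\eps}$. Moreover $\bH_g\bXi-\bXi\bH_r=\bP'(\bH_g-\bH_r)|_V$, so
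\[
\bXi=\int_0^\infty e^{-t\bH_g}\,\bP'(\bH_g-\bH_r)\,e^{t\bH_r}|_V\,dt .
\]
By \eqref{eq:ritz}, $\|\bXi\|\le\eps\rho/(\omega\sqrt{1-\eps})$. Hence $\omega\le\eps'\rho$. The opposite inequality follows on replacing $\bH$ by $-\bH$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:quad}]
By (ii) and bilinearity, $g(\mathcal{N}(\bv,\bw),\bw)=0$ for real $\bv,\bw\in U_r$. The energy balance is therefore unchanged, and it excludes blow-up in finite time. With $\be=\bu_g-\bu_r$,
\[
\mathcal{N}(\bu_g,\bu_g)-\mathcal{N}(\bu_r,\bu_r)=\mathcal{N}(\bu_g,\be)+\mathcal{N}(\be,\bu_r).
\]
The first term on the right is $g$-orthogonal to $\be$. The second lies in $Y$ and has $g$-norm at most $\gamma L\|\be\|_g$. So \eqref{eq:gron} holds with $\gamma L\|\be\|_g^2$ added to its right-hand side, and Gronwall's lemma gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
Call an inner product $h$ on $Y$ \emph{compatible} if it satisfies (ii) and, for some $c>0$, $h(\bA_q\bv,\bv)\ge c\langle\bA_q\bv,\bv\rangle_U$ for all $\bv\in U_r$ and $q\in\cD$.

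\emph{Step 1: every compatible $h$ has a completion.}
Take $\widehat U=(Y,h)$, with adjoints ${}^*$ and pseudo-inverses taken in this space. Fix $q$ and put $\bF=\bA_q\bP_h$ and $\bK=\bP_h\bF$. By (ii), $\bK$ is self-adjoint, so $\bF^*\bv=(\bP_h\bF)^*\bv=\bK\bv$ for $\bv\in U_r$.

If $q\notin\cD$, the operator $\widehat\bA_q=\bF+\bF^*-\bK$ is self-adjoint and equals $\bA_q$ on $U_r$.

If $q\in\cD$, then $\bK\succeq0$. Also, $\bK\by=0$ implies $\langle\bA_q\bP_h\by,\bP_h\by\rangle_U=0$, and hence $\bF\by=0$. Thus $\widehat\bA_q=\bF\bK^\dagger\bF^*$ is positive semi-definite, and $\widehat\bA_q\bv=\bF\bK^\dagger\bK\bv=\bA_q\bv$ on $U_r$.

\emph{Step 2: comparison of worst-case errors.}
Let $h_1,h_2$ be compatible. Take any completion of $h_1$ and, by Step 1, some completion of $h_2$. Embed $Y$ in their orthogonal direct sum by $\by\mapsto(\by,\by)$, and take the direct sums of the operators. This is a completion of $h_1+h_2$, and its solution is the pair of the two solutions. Hence $\cE_{h_1}(\bz)\le\cE_{h_1+h_2}(\bz)$. Rescaling an inner product gives $\cE_{ch}=\sqrt c\,\cE_h$ for $c>0$.

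For $\eps<\eps_1<1$, Definition \ref{def:faith} shows that $g$, $\ g-(1-\eps_1)\langle\cdot,\cdot\rangle_U$ and $(1+\eps_1)\langle\cdot,\cdot\rangle_U-g$ are compatible. Applying the two properties above and letting $\eps_1\to\eps$, we obtain
\begin{equation}\label{eq:comp}
\sqrt{1-\eps}\;\cE(\bz)\le\cE_g(\bz)\le\sqrt{1+\eps}\;\cE(\bz)\qquad(\bz\in Y).
\end{equation}

\emph{Step 3: $\bu_g$ is a limit of solutions of completions of $g$.}
Fix a completion of $g$. Let $\widehat\bA=\sum_q\theta_q\widehat\bA_q$, and let $\bP^\perp$ be the orthogonal projector of $\widehat U$ onto the complement of $U_r$. For $\lambda>0$, replacing $\widehat\bA_1$ by $\widehat\bA_1+\lambda\bP^\perp$ gives another completion on the same space. Denote its solution by $\bu_\lambda$. Its operator $\bA_\lambda=\widehat\bA+\lambda\theta_1\bP^\perp$ satisfies
\begin{equation}\label{eq:acc}
\re\langle\bA_\lambda\bx,\bx\rangle_{\widehat U}\ge(\re\theta_0)\|\bx\|_{\widehat U}^2 .
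\end{equation}
We claim that $\bu_\lambda\to\bu_g$ as $\lambda\to\infty$.

For (P1), the residual $\by=\bb-\bA\bu_g$ satisfies $\bP^\perp\by=\by$. With $\bw=\bu_g+\by/(\lambda\theta_1)$ we get $\bA_\lambda\bw-\bb=\widehat\bA\by/(\lambda\theta_1)$. By \eqref{eq:acc}, $\bu_\lambda-\bw=\mathcal{O}(1/\lambda)$, which proves the claim.

For (P2), let $\by=\bb-\dot\bu_g-\bA\bu_g$. It is continuous with values in the range of $\bP^\perp$. Let $\by_1$ be a $C^1$ function with values in the same range, and let $\bw=\bu_g+\by_1/(\lambda\theta_1)$. Then
\[
\dot\bw+\bA_\lambda\bw-\bb=\by_1-\by+\frac{\dot\by_1+\widehat\bA\by_1}{\lambda\theta_1},\qquad \bw(0)-\bu^0=\mathcal{O}(1/\lambda).
\]
The homogeneous evolution is contractive by \eqref{eq:acc}. Therefore
\[
\limsup_{\lambda\to\infty}\|\bu_\lambda(t)-\bu_g(t)\|_{\widehat U}\le\int_0^t\|\by_1-\by\|_{\widehat U},
\]
and the right-hand side can be made arbitrarily small.

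For (P3), let $\bH_\lambda=\sum_qh_q\widehat\bA_q+\lambda h_1\bP^\perp$. For nonreal $\zeta$, the inverse of $\bH_\lambda-\zeta$ has norm at most $1/|\operatorname{Im}\zeta|$. The computation for (P1) thus proves the claim for $f(x)=(x-\zeta)^{-1}$. The span of these functions is uniformly dense in $C_0(\mathbb{R})$, so the claim holds for $f\in C_0(\mathbb{R})$. For bounded continuous $f$, choose $\psi\in C_0(\mathbb{R})$ equal to $1$ on the spectrum of $\bH_g$. Then $\psi(\bH_\lambda)\bu^0\to\bu^0$, and
\[
f(\bH_\lambda)\bu^0=(f\psi)(\bH_\lambda)\bu^0+f(\bH_\lambda)\big(\bu^0-\psi(\bH_\lambda)\bu^0\big)\longrightarrow f(\bH_g)\bu^0 .
\]

\emph{Step 4: conclusion.}
Step 3 gives $\|\bu_g-\bz\|_g\le\cE_g(\bz)$ for every $\bz\in Y$. By the triangle inequality, $\cE_g(\bu_g)\le2\cE_g(\bz)$. Using \eqref{eq:comp} on both sides, we get $\cE(\bu_g)\le2\gamma\,\cE(\bz)$. Finally, $\|\bu-\bu_g\|_U\le\cE(\bu_g)$ because the true problem is a completion.

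\emph{Sharpness.}
Take $m_A=1$, $\cD=\{1\}$, $\bA_1=0$, $\theta_0=\theta_1=1$, and a unit vector $\bb$ orthogonal to $U_r$. Then $\bu=\bb$ is at distance $1$ from $U_r$. In every completion $0\preceq(\bI+\widehat\bA_1)^{-1}\preceq\bI$, so $\cE(\bb/2)\le1/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hardy}]
Expanding the trace, and using $\bM_{12}=\bM_{21}$,
\[
\phi_\bM(\bLambda)=2\tr(\bLambda\bM_{22}\bLambda\bM_{11})-2\tr(\bLambda\bM_{12}\bLambda\bM_{12}).
\]
Write $\bX=\bLambda'$ and $\bD=-i(\bF\bX-\bX\bF)$, which are Hermitian, and put
\[
x=\|\bD\|_F^2,\qquad y=\tr(\bN\bX^2),\qquad z=\|\bK\bX\|_F^2,\qquad w=\tr(\bK\bX\bK\bX).
\]
Then $\phi_\bM(\bLambda)=x+2y$. Since $\bK\succ0$, we have $0\le w\le z$.

From $\bX\bD+\bD\bX=-i(\bF\bX^2-\bX^2\bF)$ and \eqref{eq:ric},
\begin{equation}\label{eq:cross}
\tr\big(\bD(\bK\bX+\bX\bK)\big)=\tr\big(i(\bF\bK-\bK\bF)\bX^2\big)=y-z .
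\end{equation}
As $\mathcal{S}_\bM(\bLambda)=\bD+\bK\bX+\bX\bK$, it follows that
\[
\|\mathcal{S}_\bM(\bLambda)\|_F^2=x+2(y-z)+(2z+2w)=\phi_\bM(\bLambda)+2w .
\]
This proves the lower bound. By \eqref{eq:cross} and the Cauchy--Schwarz inequality,
\[
z\le y+2\sqrt{xz}\le y+2x+z/2 .
\]
Hence $w\le z\le4x+2y\le4\phi_\bM(\bLambda)$, which proves the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fast}]
Put $\sigma_0=\eta+\sigma$, $\bW_0=\bW+\sigma_0\bI$ and $\bG_j=\bG+\sigma_j\bI\in\mathcal{L}$. We use Lemma A with $t_0=\log(4p/\delta)$.

\emph{The random events.}
Two applications give \eqref{eq:pilot}, and the same inequalities with $\bS$ in place of $\bW$. Then $0.75\,\bG_j\preceq\bW_j\preceq1.28\,\bG_j$. Let $\widetilde\bG_j$ be the exact correction \eqref{eq:normal} formed from $\bW_j$ and $\bS_j$. The shifts depend only on $\bGamma_1$, and we have $\bS_j-\bG_j=\bS-\bG$ and $\bW_j\succeq\bW$. The proof of Theorem \ref{thm:embed} therefore applies with $\bV=\bPhi\bZ\bW_j^{-1/2}$. One more application of Lemma A for each $j$ gives
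\begin{equation}\label{eq:stage}
\widetilde\bG_j\in\mathcal{L},\qquad \widetilde\bG_j\approx_{0.9\eps}\bG_j\qquad(1\le j\le p).
\end{equation}
The total probability of failure is at most $2(p+2)\delta/(4p)\le\delta$. Assume that all these events occur.

\emph{The induction.}
Every $\bW_j$ has condition number at most $(1.28/0.75)\chi\le2\chi$. Since $2^{p-1}\ge2\chi$, we have $\bW_j\preceq\bW_{j-1}\preceq2\bW_j$ for all $1\le j\le p$. We prove that
\[
\bM_j\in\mathcal{L},\qquad \tfrac13\bW_j\preceq\bM_j\preceq2\bW_j,\qquad\text{and, for }j\ge1,\quad \bM_j\approx_\eps\bG_j .
\]
This holds for $j=0$. Suppose it holds for $j-1$, so that $\frac13\bW_j\preceq\bM_{j-1}\preceq4\bW_j$.

For positive semi-definite weights, $\bW'\preceq c\bW''$ implies $\phi_{\bW'}\le c^2\phi_{\bW''}$. To see this, replace the two occurrences of $\bW'$ in $\tr(\bC(\bLambda)\bW'\bC(\bLambda)\bW')$ one at a time. Proposition \ref{prop:hardy} now gives
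\[
\tfrac19\,\phi_{\bW_j}(\bLambda)\le\|\mathcal{S}_{\bM_{j-1}}(\bLambda)\|_F^2\le144\,\phi_{\bW_j}(\bLambda).
\]
The preconditioned system thus has condition number at most $36^2$. After $\nu$ steps, the error in the norm $\phi_{\bW_j}^{1/2}$ is at most $2(35/37)^\nu\le2e^{-\nu/18}$ times the initial error. The initial error is the Frobenius norm of a projection of $\bW_j^{-1/2}(\bS-\bG)\bW_j^{-1/2}$, so it is at most $\sqrt d$.

Let $\bM'$ be the matrix formed in step 3 before averaging. By the definition of $\phi_{\bW_j}$,
\[
\|\bW_j^{-1/2}(\bM'-\widetilde\bG_j)\bW_j^{-1/2}\|_F\le2\sqrt d\,e^{-\nu/18}.
\]
Averaging the two blocks is the Frobenius projection onto $\mathcal{L}$, and it fixes $\widetilde\bG_j$. It therefore increases the left-hand side by at most the condition number of $\bW_j$. By the choice of $\nu$,
\[
\|\bW_j^{-1/2}(\bM_j-\widetilde\bG_j)\bW_j^{-1/2}\|\le4\chi\sqrt d\,e^{-\nu/18}\le\eps/13 .
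\]
Thus $\pm(\bM_j-\widetilde\bG_j)\preceq0.1\eps\,\bG_j$, and \eqref{eq:stage} gives $\bM_j\approx_\eps\bG_j$. Since $\eps\le1/2$, this implies $\frac13\bW_j\preceq\bM_j\preceq2\bW_j$ and closes the induction.

\emph{Cost.}
Each of the $p$ stages requires one Riccati equation and $\nu$ iterations. Each iteration consists of two Lyapunov equations and a bounded number of matrix products. The total is $\mathcal{O}(p\nu d^3)$ operations.
\end{proof}

\end{document}
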